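\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cWF}{\mathcal{WF}}
\newcommand{\eps}{\varepsilon}

\title{A short proof that the Wright-Fisher diffusion\\ with recurrent mutation can be simulated exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wright-Fisher diffusion is a basic model for the frequency of an allele, and its transition function is known only through infinite series. Jenkins and Span\`o showed that when both mutation parameters are positive the diffusion and its bridges can nonetheless be simulated exactly, for the neutral drift and for a class of drifts that includes the usual models of selection. Their proof locates the points at which several alternating series begin to decay monotonically. We give a proof that needs no monotonicity. One estimate, obtained from the binomial theorem, bounds the truncation error for every function of the ancestral process that grows at most exponentially. Applied to indicators, it gives samplers for the ancestral process, the neutral diffusion and the Fleming-Viot process with parent-independent mutation. Applied to the transition kernel, it gives a single rejection sampler for bridges with arbitrary endpoints. One neutral transition over a time $t\to0$ uses $O(t^{-1}\log t^{-1})$ series terms on average. As in the earlier work, exactness refers to exact real arithmetic.
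\end{abstract}

\section{Introduction}
\label{sec:intro}
Inference for a diffusion observed at discrete times often requires samples of the process, both running freely and pinned at the observations. In population genetics the process concerned is usually the \emph{Wright-Fisher} diffusion,
\begin{equation}
\label{eq:sde}
dX_t=\gamma(X_t)\,dt+\sqrt{X_t(1-X_t)}\,dB_t,\qquad X_0=x\in[0,1],\quad t\in[0,T],
\end{equation}
which follows the frequency of one of two alleles. On $(0,1)$ we write its drift as
\begin{equation}
\label{eq:drift}
\gamma(y)=\alpha(y)+y(1-y)\eta(y),\qquad \alpha(y)=\tfrac12[\theta_1(1-y)-\theta_2y].
\end{equation}
The term $\alpha$ describes mutation, and we always assume $\theta_1,\theta_2>0$. The function $\eta$ describes selection. It is affine for diploid selection, and the process is called \emph{neutral} when $\eta=0$.

In general the transition density of \eqref{eq:sde} has no known closed form. One can discretize time \citep{DKMB}, truncate a spectral expansion \citep{SS}, or evaluate a rejection probability by quadrature \citep{SGE}, each at the price of a bias. \citet{JS} showed that the bias can be avoided altogether. Their main result is spread over several propositions and algorithms, and we collect it in the theorem below. As they do, we call a simulation \emph{exact} if it halts almost surely and returns the process at any prescribed finite set of times with the correct joint law. Real arithmetic, standard functions, and draws from standard distributions are taken to be free of error.

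\begin{theorem}
\label{thm:main}
Let $\theta_1,\theta_2>0$ and $\theta=\theta_1+\theta_2$. The following can be simulated exactly.
\begin{enumerate}[(i)]
\item The ancestral process $(A(t))_{t>0}$ of Kingman's coalescent with mutation parameter $\theta$, started from infinity; the neutral Wright-Fisher diffusion from any $x\in[0,1]$; and the neutral Fleming-Viot process with parent-independent mutation, in the sense of Section~\ref{sec:FV}.
\item The neutral Wright-Fisher bridge between any $x,z\in[0,1]$.
\item The diffusion \eqref{eq:sde} and its bridges, for every drift in the class $\cWF$ of Section~\ref{sec:nonneutral}, given the functions and bounds that define membership of this class. The class contains every drift \eqref{eq:drift} with $\eta\in C^1[0,1]$.
\end{enumerate}
Moreover, the expected number of series terms used for one draw of $A(t)$, and hence for one neutral transition, is finite. For fixed $\theta$ it is $O(t^{-1}\log t^{-1})$ as $t\to0$.
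\end{theorem}

Jenkins and Span\`o treat bridges with $x,z\in(0,1)$, and the cost they state for their sampler is $o(t^{-1-\delta})$ for each $\delta>0$. In these two respects Theorem~\ref{thm:main} says slightly more. Our purpose, however, is to simplify the proof.

The original proof rests on the \emph{alternating} series method, in which consecutive partial sums bracket the limit once the terms are decreasing. The labour lies in certifying that they are decreasing. (We use the numbering of the arXiv version.) For (i), their Proposition~1 analyses the ratio of successive coefficients. For (ii), their Proposition~2 writes the bridge as a mixture with four indices, whose weights have a double series in the denominator. That series is regrouped along antidiagonals, which are shown to decrease beyond the maximum of three thresholds (Proposition~3), and three sets of brackets are then combined (Proposition~4). The regrouping depends on an inequality between consecutive binomial mixtures of beta densities (Lemma~1), which is delicate and has needed a correction \citep{JScorr}. The cost analysis (Proposition~5) uses Stirling's formula and a central limit theorem.

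Later work has extended this argument. \citet{GJS} treat bridges from $0$ to $0$, and \citet{GHK} treat bridges with several alleles. \citet{SJKS} cover the remaining endpoints, with four sampling schemes and monotone bounds for the new denominators, and they also allow vanishing mutation parameters. \citet{JuS} adapt the sampler for $A(t)$ to time-changed processes. We know of no proof of (i) and (ii) that dispenses with the monotonicity analysis.

Our approach is to ignore the signs. The coefficients of order $k$ grow at most exponentially in $k$, and they are multiplied by a factor smaller than $e^{-k(k-1)t/2}$. This gives an explicit geometric bound on the truncation error in $\bbE[h(A(t))]$, for every $h$ of at most exponential growth (Proposition~\ref{prop:key}). Taking $h$ to be an indicator proves (i), and the same bound gives the cost. For (ii) we propose from the unconditioned process and accept according to the density of the remaining transition. This density is again of the form $\bbE[h(A(t))]$, and Jensen's inequality shows that $h$ grows at most exponentially (Lemma~\ref{lem:kernel}). The normalizing constant of the bridge is never computed. These two short estimates replace Lemma~1 and Propositions~1--5 of \citet{JS}.

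The simulation devices we use are not new. Deciding an inequality from a partial sum and a remainder bound is the \emph{convergent} series method of \citet[Section~IV.5]{Dev}. Sampling a bridge by rejection from the forward law is a standard idea; see \citet{BJL} for a discussion in the uniformly elliptic case, which excludes \eqref{eq:sde}. \citet{MAGR} give a related estimate, for the upper tail of $A(t)$ rather than for the remainder of its series. The passage from (i) and (ii) to (iii) is that of \citet{JS}, who adapted the algorithm of \citet{BR} and \citet{BPR}, and we include its proof for completeness. Beyond textbook probability, we quote only the classical expansions from which Jenkins and Span\`o also start.

Sections~\ref{sec:neutral} and~\ref{sec:bridge} deal with the neutral process and its bridge, and Section~\ref{sec:cost} with their cost. Sections~\ref{sec:nonneutral} and~\ref{sec:nonneutralbridge} add selection. After a discussion in Section~\ref{sec:discussion}, the proofs are given in Section~\ref{sec:proofs}.

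\section{Sampling the neutral process}
\label{sec:neutral}
We first recall two expansions, then state the estimate on which everything depends, and then turn it into samplers.

\subsection{Two classical expansions}
Put $\lambda_k=k(k+\theta-1)/2$, and let $\tau_1,\tau_2,\ldots$ be independent exponential variables with rates $\lambda_1,\lambda_2,\ldots$. Their sum has finite mean, so
\[
A(t)=\min\Big\{m\geq0:\sum_{k>m}\tau_k\leq t\Big\},\qquad t>0,
\]
is finite. This is the ancestral process. It comes down from infinity, and it jumps from $k$ to $k-1$ at rate $\lambda_k$. Write $c_{(j)}=c(c+1)\cdots(c+j-1)$, with $c_{(0)}=1$. By \citet{Gri} and \citet{Tav},
\begin{equation}
\label{eq:q}
\bbP(A(t)=m)=\sum_{k=m}^\infty(-1)^{k-m}a_{km}e^{-\lambda_kt},\qquad
a_{km}=\frac{(\theta+2k-1)(\theta+m)_{(k-1)}}{m!\,(k-m)!},
\end{equation}
where $a_{00}$ is read as $1$.

Let $\cB_{m,x}$ be the Binomial$(m,x)$ mass function and $\cD_{a,b}$ the Beta$(a,b)$ density. For $x\in[0,1]$ and $t>0$, the neutral diffusion has transition density \citep{Tav,EG}
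\begin{equation}
\label{eq:f}
f(x,y;t)=\sum_{m=0}^\infty\bbP(A(t)=m)\sum_{l=0}^m\cB_{m,x}(l)\,\cD_{\theta_1+l,\,\theta_2+m-l}(y),\qquad 0<y<1.
\end{equation}

\subsection{A truncation bound}
For a real function $h$ on $\{0,1,\ldots\}$, define the finite sum
\[
S_K(h,t)=\sum_{k=0}^Ke^{-\lambda_kt}\sum_{m=0}^k(-1)^{k-m}a_{km}h(m),
\]
and set
\[
\eps_K=4^\theta\,2^{-K},\qquad K_0(t,r)=\Big\lceil\frac{2\log(12r)}{t}\Big\rceil .
\]

\begin{proposition}
\label{prop:key}
Let $t>0$ and $r\geq1$, and suppose $|h(m)|\leq r^m$ for all $m$. Then $h(A(t))$ is integrable, and
\[
\big|\bbE[h(A(t))]-S_K(h,t)\big|\leq\eps_K\qquad\text{for all }K\geq K_0(t,r).
\]
\end{proposition}

If $|u-S_K(h,t)|>\eps_K$ for such a $K$, then $S_K(h,t)$ and $\bbE[h(A(t))]$ lie on the same side of $u$. So Algorithm~\ref{alg:test} answers correctly. It halts no later than the first $K\geq K_0(t,r)$ for which
\begin{equation}
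\label{eq:halt}
\big|u-\bbE[h(A(t))]\big|>2\eps_K .
\end{equation}
In particular, it halts almost surely when $u$ is drawn from a continuous distribution.

\begin{algorithm}[ht]
\DontPrintSemicolon
Find the least $K\geq K_0(t,r)$ with $|u-S_K(h,t)|>\eps_K$.\;
\Return{\textup{yes if $u<S_K(h,t)$, and no otherwise.}}
\caption{Deciding whether $u<\bbE[h(A(t))]$, given that $|h(m)|\leq r^m$.}
\label{alg:test}
\end{algorithm}

\subsection{Sampling the ancestral process and the diffusion}
Let $h_m$ be the indicator of $\{m,m+1,\ldots\}$, and let $G_m=\bbE[h_m(A(t))]=\bbP(A(t)\geq m)$. Then $G_0=1$ and $G_m\downarrow0$.

\begin{algorithm}[ht]
\DontPrintSemicolon
Draw $U\sim\text{Uniform}(0,1)$.\;
Find $M=\max\{m:U<G_m\}$ by trying $m=1,2,4,\ldots$ until the inequality fails and then bisecting. Decide each inequality by Algorithm~\ref{alg:test}, with $h=h_m$ and $r=1$.\;
Draw $L\sim\text{Binomial}(M,x)$, and then $Y\sim\text{Beta}(\theta_1+L,\theta_2+M-L)$.\;
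\Return{$(M,Y)$.}
\caption{Drawing $M$ with the law of $A(t)$, and $Y$ with density $f(x,\cdot\,;t)$.}
\label{alg:neutral}
\end{algorithm}

Almost surely $U$ differs from every $G_m$, so Algorithm~\ref{alg:neutral} halts. Since $\bbP(M\geq m)=\bbP(U<G_m)=G_m$, the variable $M$ has the law of $A(t)$. By \eqref{eq:f}, $Y$ then has density $f(x,\cdot\,;t)$; this last step goes back to \citet{GL}. Later times are handled by the Markov property. For $X$ we repeat the algorithm from $Y$, and for $A$ we run the finite death chain from $M$.

\subsection{More than two alleles}
\label{sec:FV}
Consider the neutral Fleming-Viot process on a Polish type space, with mutation parameter $\theta>0$, mutant type distribution $P_0$ and initial state $\mu$. \citet{EG} proved that its state at time $t$ has the following law. Given $A(t)=m$, take $\xi_1,\ldots,\xi_m$ independently from $\mu$, and then take a Dirichlet process with parameter measure $\theta P_0+\sum_{i=1}^m\delta_{\xi_i}$.

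Algorithm~\ref{alg:neutral} supplies $m$, so this law can be sampled exactly whenever $\mu$ and $P_0$ can. With finitely many types the output is a Dirichlet vector, and we obtain the multi-allele Wright-Fisher diffusion. With infinitely many types the output is a stick-breaking sequence generated on demand \citep{PR}, as in \citet{JS}. A draw from the output measure inspects only finitely many atoms, so the transition can be iterated.

\section{Sampling a neutral bridge}
\label{sec:bridge}
We now show that Algorithm~\ref{alg:test} also gives the bridge, once the transition density is written as an expectation.

\subsection{The density relative to the stationary law}
Let $\pi=\cD_{\theta_1,\theta_2}$, and let $W$ have density $\pi$. Each beta density in \eqref{eq:f} is a normalized multiple of $y^l(1-y)^{m-l}\pi(y)$. Hence $f(x,y;t)=p_t(x,y)\pi(y)$, where for $x,y\in[0,1]$ we define
\begin{equation}
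\label{eq:p}
p_t(x,y)=\bbE[\kappa_{A(t)}(x,y)],\qquad
\kappa_m(x,y)=\sum_{l=0}^m\cB_{m,x}(l)\,\frac{y^l(1-y)^{m-l}}{\bbE[W^l(1-W)^{m-l}]}.
\end{equation}

\begin{lemma}
\label{lem:kernel}
Let $\rho=1/\bbE[W(1-W)]=\theta(\theta+1)/(\theta_1\theta_2)$. Then $0\leq\kappa_m\leq\rho^m$ on $[0,1]^2$ for all $m$. For each $t>0$, the function $p_t$ is continuous and strictly positive on $[0,1]^2$.
\end{lemma}

Note that $\rho\geq4$. Applying Proposition~\ref{prop:key} to $h(m)=\rho^m$ gives an explicit bound, valid on all of $[0,1]^2$:
\begin{equation}
\label{eq:c}
p_t\leq\bbE[\rho^{A(t)}]\leq c_t:=S_K(m\mapsto\rho^m,t)+\eps_K,\qquad\text{where }K=K_0(t,\rho).
\end{equation}

\subsection{A rejection sampler}
The bridge from $x$ at time $0$ to $z$ at time $T$ is the Markov process whose value at time $s\in(0,T)$ has density
\begin{equation}
\label{eq:bridge}
y\mapsto f(x,y;s)\,\frac{p_{T-s}(y,z)}{p_T(x,z)},
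\end{equation}
and which continues from that value $y$ as a bridge from $y$ to $z$ of length $T-s$ \citep{FPY}. By the Chapman-Kolmogorov equation, \eqref{eq:bridge} integrates to one for almost every $z$, and so for every $z\in[0,1]$ by continuity. For $0<z<1$ it is the familiar ratio $f(x,y;s)f(y,z;T-s)/f(x,z;T)$. It is enough to sample from \eqref{eq:bridge}, because further times can then be drawn in increasing order.

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $c\leftarrow c_{T-s}$ from \eqref{eq:c}, or use any other upper bound for $p_{T-s}(\cdot,z)$.\;
\Repeat{$U<p_{T-s}(Y,z)$}{
Draw $Y\sim f(x,\cdot\,;s)$ by Algorithm~\ref{alg:neutral}, and independently $U\sim\text{Uniform}(0,c)$.\;
Compare $U$ with $p_{T-s}(Y,z)$ by Algorithm~\ref{alg:test}, with $t=T-s$, $h(m)=\kappa_m(Y,z)$ and $r=\rho$.\;
}
\Return{$Y$.}
\caption{Drawing the value at time $s$ of a neutral bridge from $x$ to $z$ of length $T$.}
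\label{alg:bridge}
\end{algorithm}

\begin{proposition}
\label{prop:bridge}
For all $x,z\in[0,1]$ and $0<s<T$, Algorithm~\ref{alg:bridge} halts almost surely, and its output has density \eqref{eq:bridge}. The number of proposals is geometric with mean $c/p_T(x,z)$.
\end{proposition}

\section{Cost of the neutral algorithms}
\label{sec:cost}
When $h=h_m$ with $m\geq1$, the inner sum in $S_K$ telescopes. What remains is a partial sum of the classical series for the tail of $\sum_{k\geq m}\tau_k$:
\begin{equation}
\label{eq:single}
S_K(h_m,t)=\sum_{k=m}^K(-1)^{k-m}\frac{\lambda_m}{\lambda_k}\,a_{km}e^{-\lambda_kt}.
\end{equation}
Following \citet{JS}, we measure cost by the number $N$ of coefficients $a_{km}e^{-\lambda_kt}$ that are evaluated.

\begin{proposition}
\label{prop:cost}
Identity \eqref{eq:single} holds. If it is used in Algorithm~\ref{alg:neutral}, then for every $t>0$,
\[
\bbE[N]\leq2K_0(1+\log_2K_0)+C_\theta,
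\]
where $K_0=K_0(t,1)\leq\lceil5/t\rceil$ and $C_\theta<\infty$ depends only on $\theta$.
\end{proposition}

The constant \eqref{eq:c} was chosen for ease of proof, and it is very wasteful when $t$ is small. For an interior endpoint there is a much better one. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:envelope}
For $y\in[0,1]$, $z\in(0,1)$ and $t>0$,
\[
p_t(y,z)\leq\frac{\sqrt{\theta+1+2/t}}{4z(1-z)\pi(z)}.
\]
\end{proposition}

With this choice of $c$, the mean number of proposals in Algorithm~\ref{alg:bridge} is
\begin{equation}
\label{eq:proposals}
\frac{\sqrt{\theta+1+2/(T-s)}}{4z(1-z)f(x,z;T)}.
\end{equation}

\section{Sampling the nonneutral process}
\label{sec:nonneutral}
In this section and the next we follow \citet{JS} and use the neutral process as the candidate in a rejection sampler on paths.

\subsection{The class of drifts}
Let $\bbP_x$ and $\bbQ_x$ be the laws of \eqref{eq:sde} on $[0,T]$ with drifts $\alpha$ and $\gamma$ respectively. With $\eta$ as in \eqref{eq:drift}, let $H$ be an antiderivative of $\eta$ on $(0,1)$, and put
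\[
v(y)=y(1-y),\qquad \phi=\alpha\eta+\tfrac12v\,(\eta^2+\eta').
\]
By \eqref{eq:f}, a neutral path spends zero time in $\{0,1\}$, so we may give $\eta$, $\eta'$ and $\phi$ the value $0$ there. We write $\gamma\in\cWF$ when the following hold.
\begin{enumerate}[(WF1)]
\item $\bbQ_x\ll\bbP_x$, with the Girsanov density
\begin{equation}
\label{eq:girsanov}
\frac{d\bbQ_x}{d\bbP_x}=\exp\Big\{\int_0^T\eta(X_t)\,dX_t-\int_0^T\big(\alpha\eta+\tfrac12v\eta^2\big)(X_t)\,dt\Big\}.
\end{equation}
The integrals are to exist in the usual sense, which means that $\int_0^T(|\alpha\eta|+v\eta^2)(X_t)\,dt$ is $\bbP_x$-almost surely finite.
\item $\gamma\in C^1(0,1)$.
\item $\phi^-\leq\phi\leq\phi^+$ on $(0,1)$, for some constants $\phi^\pm$.
\item $H\leq H^+$ on $(0,1)$, for some constant $H^+$.
\end{enumerate}
These are the conditions of \citet{JS}, rewritten in terms of $\eta$. The constants $\phi^\pm$ and $H^+$, and the ability to evaluate $\phi$ and $H$, are inputs to the algorithm.

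\begin{proposition}
\label{prop:density}
Every drift \eqref{eq:drift} with $\eta\in C^1[0,1]$ belongs to $\cWF$. For every $\gamma\in\cWF$,
\begin{equation}
\label{eq:density}
\frac{d\bbQ_x}{d\bbP_x}\propto e^{H(X_T)-H^+}R,\qquad\text{where }R=\exp\Big\{-\int_0^T[\phi(X_t)-\phi^-]\,dt\Big\}.
\end{equation}
\end{proposition}

\subsection{Rejection on paths}
Both factors in \eqref{eq:density} lie in $(0,1]$. The factor $R$ is the probability that a Poisson process has no point below the graph of $t\mapsto\phi(X_t)$, and this event can be decided from finitely many values of $X$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\Repeat{\textup{$\phi(X_{t_j})<\psi_j$ for all $j$, and $U<e^{H(X_T)-H^+}$}}{
Draw a Poisson process $\{(t_j,\psi_j)\}$ of unit rate on $[0,T]\times[\phi^-,\phi^+]$, and $U\sim\text{Uniform}(0,1)$.\;
By Algorithm~\ref{alg:neutral}, draw a neutral path $X$ from $x$ at the times $t_j$, the requested times, and $T$.\;
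}
\Return{\textup{the sampled values of $X$.}}
\caption{Drawing from $\bbQ_x$ at finitely many requested times.}
\label{alg:nonneutral}
\end{algorithm}

\begin{proposition}
\label{prop:nonneutral}
For $\gamma\in\cWF$, Algorithm~\ref{alg:nonneutral} halts almost surely, and its output at the requested times has the law prescribed by $\bbQ_x$. If also $H\geq H^-$, and $\Delta=(\phi^+-\phi^-)T$, then the expected total number of Poisson points is at most $\Delta e^{\Delta+H^+-H^-}$.
\end{proposition}

Acceptance depends on the path only through its sampled values. Times requested afterwards can therefore be filled in with neutral bridges, by Algorithm~\ref{alg:bridge}.

\section{Sampling a nonneutral bridge}
\label{sec:nonneutralbridge}
Let $\bbP_{x,z}$ be the law of the neutral bridge of length $T$. Disintegrating \eqref{eq:density} over $X_T$ gives
\[
\bbQ_x(d\omega)\propto\int_0^1e^{H(z)}f(x,z;T)\,\big[R(\omega)\,\bbP_{x,z}(d\omega)\big]\,dz .
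\]
The conditional law of $\bbQ_x$ given $X_T=z$ is therefore the probability measure $\bbQ_{x,z}$ proportional to $R\,\bbP_{x,z}$. This version is defined for every $z\in[0,1]$, and it is what we mean by the nonneutral bridge.

\begin{proposition}
\label{prop:nonneutralbridge}
Let $\gamma\in\cWF$ and $x,z\in[0,1]$. In Algorithm~\ref{alg:nonneutral}, draw $X$ from $\bbP_{x,z}$ by Algorithm~\ref{alg:bridge}, and omit the condition on $U$. The resulting algorithm halts almost surely, and its output at the requested times has the law prescribed by $\bbQ_{x,z}$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}
The saving comes from asking less of the series. To show that the terms decrease, one must compare $\kappa_{m+1}(x,z)$ with $\kappa_m(x,z)$. This is the content of Lemma~1 of \citet{JS}, whose constant diverges as $z$ approaches the boundary. To bound a remainder, one needs only an upper bound on $\kappa_m$, and any exponential bound will do. This is also why boundary endpoints need no separate treatment here.

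For the same reason the argument is insensitive to dimension. With $d$ alleles and positive parameters $\theta_1,\ldots,\theta_d$ summing to $\theta$, the kernel $\kappa_m$ is a multinomial average of $\prod_iy_i^{l_i}/\bbE[\prod_iW_i^{l_i}]$, where $W$ is Dirichlet distributed. The proofs of Lemma~\ref{lem:kernel} and Proposition~\ref{prop:bridge} apply with $\rho=1/\bbE[W_1\cdots W_d]=\theta_{(d)}/(\theta_1\cdots\theta_d)$. This recovers the exact simulation of neutral multi-allele bridges due to \citet{GHK}.

We claim a simpler proof, and we have not compared implementations. The sums $S_K$ suffer from cancellation for small $t$, as \eqref{eq:q} does, so floating-point work in that regime needs extra precision. By \eqref{eq:proposals}, Algorithm~\ref{alg:bridge} is slow when $z$ is an unlikely destination from $x$. In that case one may prefer the inversion sampler of Jenkins and Span\`o, and Proposition~\ref{prop:key} with Lemma~\ref{lem:kernel} supplies converging brackets for all three series in its weights. Proposition~\ref{prop:nonneutral} bounds the number of Poisson points and not the total work, which also depends on the gaps between them. Finally, we have not treated vanishing mutation parameters, for which see \citet{SJKS}.

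\section{Proofs}
\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:key}]
For $c>0$ the binomial series gives $\sum_{j\geq0}2^{-j}c_{(j)}/j!=2^c$, so that $c_{(j)}/j!\leq2^{c+j}$. Hence, for $k\geq1$,
\[
a_{km}=\frac{\theta+2k-1}{k}\binom km\frac{(\theta+m)_{(k-1)}}{(k-1)!}
\leq(\theta+2)\binom km2^{\theta+m+k-1}\leq4^\theta\,2^{k+m}\binom km,
\]
where the last step uses $1+\theta/2\leq2^\theta$. If $k>K_0(t,r)$, then $\lambda_kt\geq k(k-1)t/2\geq k\log(12r)$. The binomial theorem and $r\geq1$ now give
\[
e^{-\lambda_kt}\sum_{m=0}^ka_{km}|h(m)|\leq(12r)^{-k}\,4^\theta\,2^k(1+2r)^k\leq4^\theta\,2^{-k}.
\]
So the double series obtained by inserting \eqref{eq:q} into $\sum_mh(m)\bbP(A(t)=m)$ converges absolutely, and we may sum over $m$ first. For $K\geq K_0(t,r)$, the terms with $k\leq K$ add up to $S_K(h,t)$, and the others contribute at most $\sum_{k>K}4^\theta2^{-k}=\eps_K$ in absolute value.
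\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kernel}]
By Jensen's inequality,
\[
\bbE[W^l(1-W)^{m-l}]\geq\bbE\big[(W(1-W))^m\big]\geq\rho^{-m}.
\]
So $\kappa_m(x,y)$ is an average of numbers in $[0,\rho^m]$. Each $\kappa_m$ is a polynomial, and $\bbE[\rho^{A(t)}]<\infty$ by Proposition~\ref{prop:key}, so $p_t$ is continuous by dominated convergence. Since $\kappa_0=1$, we have $p_t\geq\bbP(\sum_k\tau_k\leq t)$. This is positive, because for large $n$ the independent events $\{\sum_{k\leq n}\tau_k\leq t/2\}$ and $\{\sum_{k>n}\tau_k\leq t/2\}$ both have positive probability.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:bridge}]
By \eqref{eq:p} and Lemma~\ref{lem:kernel}, Algorithm~\ref{alg:test} applies to each comparison. It halts almost surely because $U$ is uniform given $Y$. In a single trial,
\[
\bbP(Y\in dy,\text{ accept})=c^{-1}f(x,y;s)\,p_{T-s}(y,z)\,dy .
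\]
This is the density \eqref{eq:bridge} multiplied by the positive constant $p_T(x,z)/c$. The trials are independent, and the claims follow.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cost}]
Put $a_{k,k+1}=0$. For $1\leq j\leq k$,
\[
\frac{a_{k,j+1}}{a_{kj}}=\frac{(k-j)(k+j+\theta-1)}{(j+1)(j+\theta)}=\frac{\lambda_k-\lambda_j}{\lambda_{j+1}},
\]
so $\lambda_ka_{kj}=\lambda_ja_{kj}+\lambda_{j+1}a_{k,j+1}$. Multiply by $(-1)^{k-j}$ and sum over $j=m,\ldots,k$. The right side telescopes to $(-1)^{k-m}\lambda_ma_{km}$, which proves \eqref{eq:single}.

If $m>K\geq K_0$, then $S_K(h_m,t)=0$, and so $G_m\leq\eps_K$ by Proposition~\ref{prop:key}. Let $J$ be the least $K\geq K_0$ such that
\[
U>3\eps_K\qquad\text{and}\qquad|U-G_m|>2\eps_K\quad\text{for }m=1,\ldots,K .
\]
A union bound gives $\bbP(J>K)\leq(4K+3)\eps_K$ for $K\geq K_0$. For $m>J$ we have $U-G_m>2\eps_J$. It follows that $M\leq J$, and that \eqref{eq:halt} holds at $K=J$ for every $h_m$ with $m\geq1$. Each comparison therefore uses at most $J$ terms of \eqref{eq:single}. Doubling and bisection make at most $2+2\log_2(M\vee1)$ comparisons. Thus $N\leq g(J)$, where $g(K)=2K(1+\log_2K)$, and
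\[
\bbE[N]\leq g(K_0)+\sum_{K\geq1}g(K+1)(4K+3)\eps_K .
\]
The last sum is finite and depends only on $\theta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:envelope}]
Let $V\sim\text{Beta}(a,b)$. The function $z(1-z)\cD_{a,b}(z)$ vanishes at $0$ and has derivative $[a-(a+b)z]\cD_{a,b}(z)$. The variable $a-(a+b)V$ has mean zero and variance $ab/(a+b+1)\leq(a+b)/4$. Hence
\[
z(1-z)\cD_{a,b}(z)\leq\tfrac12\bbE|a-(a+b)V|\leq\tfrac14\sqrt{a+b}.
\]
By \eqref{eq:f} and Jensen's inequality, $4z(1-z)f(y,z;t)\leq\sqrt{\theta+\bbE[A(t)]}$.

It remains to check the standard bound $\bbE[A(t)]\leq1+2/t$. Let $e(t)$ be the mean of the death chain started from a finite $n$. Jensen's inequality gives $e'\leq-e(e-1)/2$, so $1/(e-1)$ has derivative at least $1/2$ for as long as $e>1$. Since $e$ is nonincreasing, $e(t)\leq1+2/t$. Now let $n\to\infty$ and use monotone convergence.
\end{proof}

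\begin{proof}[\bf Proof of Proposition~\ref{prop:density}]
Suppose $\eta\in C^1[0,1]$. Then (WF2)--(WF4) are immediate. The right side of \eqref{eq:girsanov} is the stochastic exponential of $\int(\eta\sqrt v)(X_t)\,dB_t$, whose integrand is bounded. By the theorems of Novikov and Girsanov, it turns $\bbP_x$ into the law of a solution of \eqref{eq:sde}. That law is unique by the Yamada-Watanabe theorem, since $\gamma$ is Lipschitz and $\sqrt v$ is $\frac12$-H\"older. So (WF1) holds.

Now let $\gamma\in\cWF$. Equation \eqref{eq:density} follows from \eqref{eq:girsanov} once we show that, for some constant $C$ and $\bbP_x$-almost surely,
\begin{equation}
\label{eq:ito}
H(X_T)-C=\int_0^T\eta(X_t)\,dX_t+\frac12\int_0^T(v\eta')(X_t)\,dt .
\end{equation}
If $\eta\in C^1[0,1]$, this is It\^o's formula. In general $H$ is $C^2$ only on $(0,1)$ while $X$ may reach the boundary, so we use a cutoff. For $n\geq3$, take a $C^1$ function $\chi_n$ with compact support in $(0,1)$, such that $0\leq\chi_n\leq1$, $\chi_n=1$ on $[1/n,1-1/n]$, and $|\chi_n'|\leq3n$. Then $v|\chi_n'|\leq3$. Let $H_n\in C^2[0,1]$ be the antiderivative of $\chi_n\eta$ that equals $H$ on $[1/n,1-1/n]$. It\^o's formula gives
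\[
H_n(X_T)-H_n(x)=\int_0^T(\chi_n\eta)(X_t)\,dX_t+\frac12\int_0^T(\chi_nv\eta'+v\chi_n'\eta)(X_t)\,dt .
\]
Both $v\eta'$ and $\eta$ are integrable along almost every path. For $v\eta'=2\phi-2\alpha\eta-v\eta^2$, this follows from (WF1) and (WF3). For $\eta$ it follows from (WF1), because $|\alpha|$ is bounded away from zero near $\{0,1\}$ and $\eta$ is bounded elsewhere. Also $X_t\in(0,1)$ for almost every $t$, and at such times $\chi_n(X_t)=1$ and $\chi_n'(X_t)=0$ for all large $n$. By dominated convergence for ordinary and stochastic integrals \citep[Chapter~17]{Kal}, the right side converges in probability to the right side of \eqref{eq:ito}. Since $X_T\in(0,1)$ almost surely, $H_n(X_T)\to H(X_T)$. The constants $H_n(x)$ must therefore converge to a finite limit $C$, and \eqref{eq:ito} follows.
\end{proof}

\begin{proof}[\bf Proof of Propositions~\ref{prop:nonneutral} and~\ref{prop:nonneutralbridge}]
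Regard each trial as drawing a whole path, independently of the Poisson process and $U$, and revealing finitely many of its values. Given the path, the part of the rectangle below the graph of $\phi(X_t)$ has area $\int_0^T[\phi(X_t)-\phi^-]\,dt$, so it is empty with probability $R$. The conditional probability of acceptance is thus $e^{H(X_T)-H^+}R$ for the free process and $R$ for the bridge. In each case it is positive and proportional to the density of the target with respect to the candidate. So each algorithm halts almost surely, and the accepted path has law $\bbQ_x$ or $\bbQ_{x,z}$ respectively.

A trial uses $\Delta$ Poisson points on average. If $H\geq H^-$, it succeeds with probability at least $e^{H^--H^+-\Delta}$, and Wald's identity gives the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Part (i) was deduced from Proposition~\ref{prop:key} in Section~\ref{sec:neutral}. Part (ii) follows from Proposition~\ref{prop:bridge}, part (iii) from Propositions~\ref{prop:density}--\ref{prop:nonneutralbridge}, and the cost bound from Proposition~\ref{prop:cost}.
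\end{proof}

\end{document}
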